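# A Deterministic Near-Linear-Time $(10/7+\varepsilon)$-Approximation Algorithm for Minimum-Cost 2-Edge-Connectivity Augmentation of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Tree Augmentation problem, a given tree is to be made 2-edge-connected by adding edges of minimum total cost. Cohen and Nutov obtained ratio $1+\ln 2$ in time $n^{3^h}\cdot poly(n)$ for trees with $n$ nodes and radius $h$. The best published ratio is now $1.49$, for all trees, by randomized rounding of a large linear program. For every fixed $\varepsilon>0$, we give a deterministic algorithm with ratio $10/7+\varepsilon$ (where $10/7<1.429$) for arbitrary trees and nonnegative costs. It runs in time $O((m+n)\log n)$, where $m$ is the number of candidate edges. The main tool is a near-linear-time reduction, losing only $\varepsilon$ in the ratio, from general instances to instances with constant radius and bounded integer costs.

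## 1 Introduction

This paper is about fast approximation algorithms for the problem below.

**Tree Augmentation**
*Instance:* A tree $T$ on a node set $V$, and a set $E$ of additional edges on $V$ with costs $c(e)\ge 0$.
*Objective:* Choose $F\subseteq E$ of least cost so that $T\cup F$ is 2-edge-connected.

Equivalent formulations are covering a laminar set-family by edges, and raising the edge-connectivity of a graph by one when that connectivity is odd. We write $n=|V|$ and $m=|E|$.

Frederickson and JáJá [9] obtained ratio 2, and Khuller and Thurimella [14] achieved it in near-linear time. Cohen and Nutov [5] obtained ratio $1+\ln 2$ in time $n^{3^h}\cdot poly(n)$, where $h$ is the radius of $T$. Traub and Zenklusen removed the restriction on the radius, first with ratio $1+\ln2+\varepsilon$ [16] and then, by local search, with ratio $3/2+\varepsilon$ [17]. The exponent in their running times grows with $1/\varepsilon$. Cohen-Addad, Drygala, Klein, and Svensson [6] recently gave a randomized $1.49$-approximation algorithm, which rounds a strong LP-relaxation. Alimi, Byrka, and Mömke [2] obtained ratio $1.86$ relative to the standard cut LP.

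For costs bounded by a constant, Adjiashvili [1] gave the first ratio below 2, and Fiorini, Groß, Könemann, and Sanità [8] obtained $3/2+\varepsilon$. For unit costs, Grandoni, Kalaitzis, and Zenklusen [11] went below $3/2$, Cecchetto, Traub, and Zenklusen [4] reached $1.393$, and a preprint of Kortsarz [15] announces $4/3$ in time $O(m\sqrt n)$.

For arbitrary costs, we know of no published near-linear-time algorithm with a ratio below 2. Our result attains near-linear time and also improves the ratio of [6].

**Theorem.** *For every fixed $\varepsilon>0$, a $(10/7+\varepsilon)$-approximate solution to* Tree Augmentation *can be computed deterministically in time $O((m+n)\log n)$, for any tree and any nonnegative costs.*

Arithmetic operations and comparisons on costs count as unit steps. The hidden constant depends only on $\varepsilon$, but it is very large, and we make no claim of practicality.

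The proof rests on the Reduction Lemma (Lemma 5), which shows that the case studied in [5] is as hard to approximate as the whole problem. A ratio achievable in polynomial time for every constant radius, even just for bounded integer costs, is achievable for all instances up to an additive $\varepsilon$. The closest earlier reductions [1, 4, 6, 8, 11] are guided by an LP solution, and all but [6] need bounded costs. Ours solves no LP.

Several ingredients are borrowed.

- Balancing two algorithms, each good for one type of added edges, is due to Adjiashvili [1].
- The bound in Lemma 3 was obtained in polynomial time, without the error term, in [8]. We give a direct matching formulation in order to get linear time.
- Our potential function modifies that of Traub and Zenklusen [17], and the forests in Lemma 4 are a simple form of the decompositions in [5, 16].
- The reduction uses shifting as in Baker [3], and gaps between cost scales as used for matchings by Gupta and Peng [12].

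## 2 Proof of the Theorem

Members of $E$ are called *links*, and "edge" means tree edge. A link $e=uv$ *covers* the edges of the $uv$-path $T_e=T_{uv}$ in $T$. The feasible solutions are exactly the *covers* of $T$, and $\mathsf{opt}$ is the least cost of a cover. We assume that a cover exists, and we keep only a cheapest link among parallel ones. The *size* of an instance is its number of nodes and links.

Root $T$ at a node $s$. Every node counts as its own ancestor. Least common ancestors, denoted $\mathsf{lca}$, can be found in constant time after linear preprocessing [13]. A path is *vertical* if one of its ends is an ancestor of the other, and an *up-link* is a link whose path is vertical. The *halves* of a link $e=uv$ are the nonempty paths from $u$ and from $v$ to $\mathsf{lca}(e)=\mathsf{lca}(u,v)$. Thus an up-link has one half. Halves of different links are regarded as distinct, and each has the cost of its link. A *shadow* of $e$ is a link of cost $c(e)$ whose path is a subpath of $T_e$.

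Contracting an edge removes it from the tree and from the paths of all links, while the other edges keep their identity. We identify a subtree $Q$ with its edge set and root it at its highest node. Let $\ell(Q)$ be its number of leaves (non-root nodes without children), with $\ell(\emptyset)=0$. This is also the largest number of edges of $Q$ no two of which lie on a vertical path, so contraction does not increase it.

**Fact 1** *A tree with $\ell\ge1$ leaves has at most $\ell-1$ nodes with two or more children. Any family of nonempty edge-disjoint subtrees $Q$ of it satisfies $\sum_Q(\ell(Q)-1)\le \ell-1$.*

Both claims hold because $\ell(Q)-1$ is the sum, over the non-leaf nodes of $Q$, of the number of children minus one.

**Fact 2** *Take a set of halves that covers $T$, order it by nondecreasing depth of the top node, and give each edge to the first half containing it. Then the edges given to a half, called its* part, *form a possibly empty path that starts at the bottom of the half.*

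Indeed, if an earlier half contains an edge of a half $h$, then it contains all higher edges of $h$.

### 2.1 A linear time algorithm for small instances

**Definition 1.** *A* branch *consists of an edge incident to $s$ and all the edges below it. An instance is* $k$-small *if every branch has at most $k$ edges and all costs belong to $\{1,\dots,k\}$. A link is* inner *if its path lies in one branch, and is a* cross-link *otherwise.*

**Lemma 1.** *For fixed $k$ and $\varepsilon>0$, there is a deterministic linear time algorithm with ratio $10/7+\varepsilon$ for $k$-small instances.*

Let $N$ be the number of branches. A link meets at most two branches, so $N\le2\,\mathsf{opt}$ and $n=O(m)$. Add the two halves of every cross-link to $E$ as inner links, which does not change $\mathsf{opt}$. After parallel links are removed, there are $O(1)$ inner links in each branch and $O(1)$ cross-links between any two branches.

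Let $F^*$ be an optimal cover with the fewest cross-links. In each of its two branches, a cross-link of $F^*$ has a *private* edge, one that no other link of $F^*$ covers. Otherwise we could replace the link by one of its halves. Hence at most $k$ cross-links of $F^*$ meet any branch. Let $a$ be the cost of the inner links of $F^*$ and $b$ the cost of its cross-links.

**Lemma 2.** *A cover of cost at most $\frac43a+\frac32b+\varepsilon\,\mathsf{opt}$ can be found in time $O(m)$.*

**Lemma 3.** *A cover of cost at most $2a+b+\varepsilon\,\mathsf{opt}$ can be found in time $O(m)$.*

Taking the cheaper of the two covers proves Lemma 1, because
$$\tfrac67\left(\tfrac43a+\tfrac32b\right)+\tfrac17(2a+b)=\tfrac{10}7(a+b).$$

We prove Lemma 2 by local search. A *state* is an inclusion-minimal set $Z$ of halves that covers $T$. The set $Z_j$ of its halves in branch $j$ has size at most $k$. Let $F(Z)$ be the cover formed by the links that have a half in $Z$.

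Put $\gamma(e)=\frac43c(e)$ for inner links and $\gamma(e)=\frac32c(e)$ for cross-links. For any set $Z$ of halves, the potential $\Phi(Z)$ is a sum over the links. A link $e$ contributes $0$, $c(e)$, or $\gamma(e)$ when $Z$ contains zero, one, or two of its halves, respectively. For a state $Z$ and $R\subseteq Z$, let $g(R)=\Phi(Z)-\Phi(Z\setminus R)$. Since $\gamma(e)\ge2(\gamma(e)-c(e))$, we have
$$g(R\cup R')\ge g(R)+g(R')\qquad\text{for disjoint }R,R'\subseteq Z. \tag{1}$$

**Definition 2.** *A* move *centered at branch $i$ is a pair $(Y,R)$ with $Y\subseteq E$ and $R\subseteq Z$ such that:*

- *$Y$ has at most $k$ cross-links, and all of them meet branch $i$. The move* touches *branch $i$ and the branches met by these cross-links.*
- *The inner links in $Y$ and the halves in $R$ lie in touched branches.*
- *$Y$ covers every half in $R$.*

*The* gain *of the move is $\sum_j g(R\cap Z_j)-\gamma(Y)$.*

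Moves that touch disjoint sets of branches can be applied together: delete their sets $R$, add all halves of their sets $Y$, and discard redundant halves. The result is a state. By (1), the deletion lowers $\Phi$ by at least the sum of all the terms $g(R\cap Z_j)$. Adding the halves of $Y$ raises $\Phi$ by at most $\gamma(Y)$. So $\Phi$ drops by at least the total gain.

**Lemma 4.** *For every state $Z$ there is a family of moves with total gain at least $2\left(c(F(Z))-\frac43a-\frac32b\right)$, such that each branch is touched by at most $k+2$ of them.*

*Proof.* Let $F^*_j$ be the set of links of $F^*$ that meet branch $j$. For each $e\in F_j^*$ with $\mathsf{lca}(e)\ne s$, choose as its parent a link of $F^*_j$ that covers the edge just above $\mathsf{lca}(e)$. The parent has a strictly higher $\mathsf{lca}$, so we get a forest on $F_j^*$. Call its components the *groups* of branch $j$. A cross-link has no parent, so a group contains at most one cross-link.

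By following parents, we see that a group covering an edge of branch $j$ covers all the edges above it. Assign each half in $Z_j$ to a group of branch $j$ that covers its bottom edge. This group covers the entire half.

We define two moves centered at each branch $i$.

1. $Y$ is the union of the groups of branch $i$ that have no cross-link, and $R$ consists of the halves assigned to them.
2. $Y$ consists of $F^*_i$ and of the groups of other branches that contain a cross-link of $F_i^*$. The set $R$ consists of $Z_i$ and of the halves assigned to those groups.

A branch is touched by its own two moves and by at most $k$ others. Every link of $F^*$ belongs to exactly two of the sets $Y$, so the terms $\gamma(Y)$ sum to $2(\frac43a+\frac32b)$.

Over the whole family, each $Z_j$ is deleted once in one piece, and once more in disjoint portions according to the groups. By (1), the $g$-terms sum to at least
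$$\sum_j g(Z_j)+\sum_{h\in Z}g(\{h\}).$$
Each link $e\in F(Z)$ contributes exactly $2c(e)$ to this expression:

- If $Z$ contains one half of $e$, the contribution is $c(e)+c(e)$.
- If $e$ is a cross-link with two halves in $Z$, it is $2\cdot\frac12c(e)+2\cdot\frac12c(e)$.
- If $e$ is an inner link with two halves in $Z$, it is $\frac43c(e)+2\cdot\frac13c(e)$. □

*Proof of Lemma 2.* Start from any state and work in rounds. A round begins with all branches unmarked and scans them in order. If the current branch $i$ is unmarked, find a move of maximum gain that is centered at $i$ and touches only unmarked branches. If its gain is positive, select it and mark the branches it touches.

A round takes time $O(m)$. To see this, consider a branch $j$ joined to $i$ by a cross-link. There are $O(1)$ choices for the links of $Y$ that meet $j$ and for $R\cap Z_j$. A choice affects the rest of the move only through its number of cross-links and the set of edges of branch $i$ that they cover. A dynamic program over the neighbors $j$, with a table of constant size, thus finds the best move in time linear in the number of links that meet $i$.

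Suppose that the round selects $r$ moves. It marks at most $(k+1)r$ branches. Every move of positive gain touches a marked branch, since otherwise its center would have been marked when it was scanned. No gain exceeds $(k+1)k^2$. Hence, with $C=(k+2)^5$, the family in Lemma 4 has total gain at most $Cr$, and
$$c(F(Z))\le\tfrac43a+\tfrac32b+Cr/2.$$
If $r\le\varepsilon N/C$, we return $F(Z)$, which satisfies the claimed bound. Otherwise we apply the selected moves. Gains are multiples of $1/6$, so $\Phi$ drops by at least $\varepsilon N/(6C)$. As $0\le\Phi(Z)\le k^2N$, there are $O(1)$ rounds. □

*Proof of Lemma 3.* For a node $u$ with ancestor $v$, let $d(u,v)\le k^2$ be the least cost of covering $T_{uv}$ by inner links. Place $t-1$ *slots* at each node $v\ne s$ that has $t\ge1$ children. Form an auxiliary graph on the leaves and the slots as follows.

- Join each leaf $x$ to every slot at an ancestor $v$ of $x$, at cost $d(x,v)$.
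- For each cross-link $uv$, each leaf $x$ descending from $u$, and each leaf $y$ descending from $v$, join $x$ to $y$ at cost $d(x,u)+c(uv)+d(y,v)$.

The *value* of a matching is its cost plus $d(x,s)$ for each unmatched leaf $x$.

The links that realize this value cover $T$. Indeed, take an edge with lower end $v$. Among the descendants of $v$ there is one more leaf than there are slots, so one of these leaves is not matched to any of these slots. The links bought for that leaf cover a path from it to a proper ancestor of $v$.

Next we exhibit a matching of value at most $2a+b$. Apply Fact 2 to the halves of $F^*$. At each non-leaf node $v\neq s$, attach the edge above $v$ to one edge just below $v$, choosing an edge of the same part if there is one. This partitions $T$ into vertical paths $P_x$, one for each leaf $x$, and each $P_x$ is a union of parts. The number of these paths with top node $v\ne s$ equals the number of slots at $v$.

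The part of a half of a cross-link contains a private edge, so it is nonempty. Two such parts cannot lie on the same $P_x$, because the half with the lower part would cover the higher part entirely. For each cross-link of $F^*$, match the two leaves whose paths contain its parts. Match every other leaf $x$ to a separate slot at the top of $P_x$, or leave it unmatched if this top is $s$. Each $d$-term for a leaf $x$ is at most the cost of the halves of inner links whose parts lie on $P_x$. The value is therefore at most $2a+b$.

Finally, let $\pi(x)=d(x,s)$ for leaves and $\pi=0$ for slots, and let $\Pi=\sum_x\pi(x)\le k^3N\le2k^3\mathsf{opt}$. Give an auxiliary edge $xy$ the weight $\pi(x)+\pi(y)$ minus its cost, and discard it if this is not positive. The value of a matching is $\Pi$ minus its weight, so no matching has weight above $\Pi$. Duan and Pettie [7] compute a $(1-\xi)$-approximate maximum weight matching in a general graph with $M$ edges, deterministically, in time $O(M\xi^{-1}\log\xi^{-1})$. Here $M=O(m)$, and $\xi=\varepsilon/(2k^3)$ gives the lemma. □

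### 2.2 Algorithm for general instances

**Lemma 5 (The Reduction Lemma).** *For every $\varepsilon>0$ there is a $k$ with the following property. Let $\mathcal A$ be an algorithm with ratio $\rho\in[1,2]$ for $k$-small instances. Then a $(\rho+\varepsilon)$-approximate solution to any instance can be computed in deterministic time $O((m+n)\log n)$, plus calls to $\mathcal A$ on instances of total size $O(m+n\log n)$.*

The Theorem follows by taking for $\mathcal A$ the algorithm of Lemma 1, with $\varepsilon/2$ in both lemmas. A $k$-small instance has radius at most $k$, so the statement about constant radius in the Introduction follows as well.

It suffices to prove Lemma 5 with ratio $\rho+O(\varepsilon)$, where the constant in $O(\varepsilon)$ is absolute. We may assume that $L=1/\varepsilon$ is an integer and $L\geq3$. Put
$$\Gamma=3L^3,\qquad q=\Gamma L,\qquad \delta=\Gamma^{-q}.$$

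We need two tools. The first separates the costs into bands, and confines expensive links to subtrees with few leaves.

**Definition 3.** *An instance is* banded *if it comes with positive numbers $\theta_1,\dots,\theta_{p+1}$, where $\theta_{i+1}=\theta_i/\delta$ and $p=O(\log n)$, and with subtrees $T=S_1\supseteq\dots\supseteq S_{p+1}=\emptyset$, each empty or containing $s$, such that:*

*(i) Every link $e$ belongs to a* band *$i\le p$, meaning that $\theta_i\le c(e)\le\theta_{i+1}/\Gamma$. The path of a band $i$ link lies in $S_i$.*

*(ii) The numbers $\ell_i=\ell(S_i)$ satisfy $\sum_i\theta_i\ell_i\le16\,\mathsf{opt}/\varepsilon$.*

**Lemma 6.** *If $\mathsf{opt}>0$, then in time $O((m+n)\log n)$ we can construct $q$ banded instances, one of which has optimum at most $(1+O(\varepsilon))\mathsf{opt}$. Each is obtained from the input by deleting links, raising costs, and replacing links by shadows.*

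The second tool handles a single cost scale.

**Definition 4.** *An instance is* $D$-shallow *if every link costs at most $D/(3L)$ and every vertical path can be covered by at most $3L$ links.*

In such an instance a vertical path can be covered *greedily* at cost at most $D$: repeatedly cover its lowest uncovered edge by a link with the highest $\mathsf{lca}$. These links can be tabulated for all edges in linear time.

**Lemma 7.** *There is a $k$, depending only on $\varepsilon$, for which the following holds. Consider a $D$-shallow instance $Q$ of size $M$, on at most $n$ nodes, in which $M'$ links cover more than one edge. We can find a cover of cost at most*
$$\rho\cdot\mathsf{opt}(Q)+\delta D(\ell(Q)-1)$$
*in time $O(M+M'\log n)$, plus at most one call to $\mathcal A$ on a $k$-small instance of size $O(M)$. If $\ell(Q)\le1+1/\delta$, then $\rho$ can be replaced by $1$.*

Section 2.3 derives the Reduction Lemma from these tools, and Sections 2.4 and 2.5 prove them.

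### 2.3 Proof of the Reduction Lemma

If the links of cost zero form a cover, we return them. Otherwise we run the algorithm below on every instance from Lemma 6 and for every *shift* $\sigma\in\{0,\dots,L-1\}$. Each resulting cover gives a cover of the input of no larger cost, and we return the best one. So from now on the instance is banded, and $F^*$ is an optimal cover of it.

For a link set $F$, let $F[i]$ and $F[>i]$ be the sets of its links in band $i$ and in the bands above $i$. Put
$$D_i=3L\theta_{i+1}/\Gamma=\varepsilon^2\theta_{i+1}.$$
All additive errors will be bounded by the inequalities
$$\sum_iD_i\ell_{i+1}\le16\varepsilon\,\mathsf{opt},\qquad \sum_i\delta D_i\ell_i\le16\varepsilon\,\mathsf{opt},\qquad \sum_iD_i\,|F[>i]|\le2\varepsilon^2c(F). \tag{2}$$
The first two follow from Definition 3(ii). The third holds since a link $e$ of band $j$ satisfies $\sum_{i<j}D_i\le2\varepsilon^2\theta_j\le2\varepsilon^2c(e)$.

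**Definition 5.** *An edge is* $i$-cheap *if a link of band at most $i$ covers it. For such an edge $x$, consider the maximal vertical path of $i$-cheap edges with bottom edge $x$. Let $r_i(x)$ be the least number of links of bands at most $i$ that cover this path. An* $i$-piece *is a maximal subtree of $i$-cheap edges on which $\lfloor(r_i(x)+\sigma)/L\rfloor$ is constant.*

**Lemma 8.** *Every vertical path in an $i$-piece can be covered by at most $L$ links of bands at most $i$. A band $i$ link has edges in at most three $i$-pieces, and in just one for all but at most one shift.*

*Proof.* Along a vertical path of $i$-cheap edges, $r_i$ does not increase upwards. Let $x$ be the lowest edge of the path with $r_i(x)=t$. Among $t$ links that attain $r_i(x)$, let $e$ be one that covers $x$. The edges of the path above $\mathsf{lca}(e)$ have $r_i\le t-1$, so $e$ covers all the edges of the path with $r_i=t$. A piece has at most $L$ values of $r_i$, which gives the first claim.

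Now let $e$ be a band $i$ link. Let $t$ be the value of $r_i$ on the edge just above $\mathsf{lca}(e)$, with $t=0$ if that edge is absent or not $i$-cheap. On $T_e$ the function $r_i$ takes only the values $t$ and $t+1$. The edges of value $t$ form one subpath, and those of value $t+1$ form at most two. Only one shift separates $t$ from $t+1$. □

Call a band $i$ link *cut* if it has edges in more than one $i$-piece. By Lemma 8, there is a shift for which the set $W$ of cut links of $F^*$ satisfies $c(W)\le\varepsilon\,\mathsf{opt}$. We analyze this shift.

**The forward pass.** We eliminate the bands one at a time, starting with the cheapest. Before phase $i$ we have an instance $I_i$ with the following properties.

- Its tree $T_i$ is a contraction of $T$, and all edges of $T_i$ belong to $S_i$.
- For every $j<i$, the tree $T_i$ has at most one edge from each $j$-piece.
- Its links are those of bands at least $i$, together with one *toll* for every $(i-1)$-cheap edge of $T_i$. A toll is a link that covers only this edge, and it costs at most $D_{i-1}$.

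The instance $I_1$ is the banded instance itself, and has no tolls.

The edges of an $i$-piece that survive in $T_i$, if there are any, form a subtree $Q$ of $T_i$ that we call a *block*. We regard $Q$ as an instance whose links are its tolls and the band $i$ links restricted to $Q$.

**Lemma 9.** *Every block of phase $i$ is $D_i$-shallow.*

*Proof.* All its links cost at most $\theta_{i+1}/\Gamma=D_i/(3L)$. A vertical path of the block is contained in a vertical path of its piece, so at most $L$ links of bands at most $i$ cover it. A link of band $j<i$ has edges in at most three $j$-pieces, and hence covers at most three edges of $T_i$. These edges have tolls, which we use instead of the link. □

For a block $Q$ let $P_Q=Q\cap S_{i+1}$. This set is empty or is a subtree containing the root of $Q$. Links of higher bands cover no other edges of $Q$. Call $Q$ a *transit* block if $P_Q$ is a nonempty vertical path and $\ell(Q)\le1+1/\delta$. In that case let $x_Q$ be the top edge of $P_Q$. Phase $i$ consists of three steps.

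1. For every block $Q$, compute a cover $A_Q$ of $Q$ by Lemma 7.
2. For every transit block $Q$, also compute a cover $B_Q$ of $Q\setminus P_Q$, by applying Lemma 7 to $Q$ with $P_Q$ contracted. (If $Q=P_Q$, take $B_Q=\emptyset$.) Replace $B_Q$ by $A_Q$ if this is cheaper. Replace $A_Q$ by $B_Q$ plus a greedy cover of $P_Q$ if this is cheaper. Now $0\le c(A_Q)-c(B_Q)\le D_i$.
3. Obtain $I_{i+1}$ by contracting all $i$-cheap edges except the edges $x_Q$, removing the band $i$ links and the old tolls, and giving each $x_Q$ a toll of cost $c(A_Q)-c(B_Q)$.

For a transit block, both computations have factor 1 in place of $\rho$. An edge that is not $i$-cheap is covered by a link of a higher band, so it lies in $S_{i+1}$. Hence $I_{i+1}$ has the required properties, and $T_{p+1}$ has no edges. The cost committed in phase $i$ is
$$z_i=\sum_{Q\text{ not transit}}c(A_Q)+\sum_{Q\text{ transit}}c(B_Q).$$

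The edge $x_Q$ stands for the whole path $P_Q$, and the next lemma bounds the error this causes. A set $X$ of links of bands above $i$ *splits* a transit block $Q$ if it covers some, but not all, edges of $P_Q$. Let $S'$ be the subtree of $T_i$ formed by its edges in $S_{i+1}$. Note that $\ell(T_i)\le\ell_i$ and $\ell(S')\le\ell_{i+1}$.

**Lemma 10.** *$X$ splits at most $2|X|+\ell_{i+1}$ blocks.*

*Proof.* If $X$ splits $Q$, then $P_Q$ has two consecutive edges such that one is covered by some $e\in X$ and the other is not covered by $X$. Let $v$ be their common node in $T_i$. The path of $e$ in $T_i$ lies in $S'$. It either ends at $v$, or continues along a third edge at $v$, in which case $v$ has two children in $S'$. By Fact 1 there are at most $2|X|+\ell_{i+1}$ such nodes. The node $v$ determines $Q$, since the edge above $v$ belongs to $Q$. □

**Lemma 11.** $\sum_iz_i\le\rho(1+86\varepsilon)\,\mathsf{opt}$.

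*Proof.* Call a toll of $I_i$ *due* if no link of $F^*$ of band at least $i$ covers its edge. Let $\tau_i$ be the total cost of the due tolls, so $\tau_1=\tau_{p+1}=0$.

Fix $i$ and let $X=F^*[>i]$. For a block $Q$, let $O_Q$ consist of its due tolls and of the links of $F^*[i]$ that cover an edge of $Q$. An edge that $F^*$ covers only by links of bands below $i$ has a due toll. Hence $O_Q$ covers every edge of $Q$ that $X$ does not cover, and in particular it covers $Q\setminus P_Q$. By Lemma 8,
$$\sum_Qc(O_Q)\le\tau_i+c(F^*[i])+2c(W[i]).$$
Write $\Delta_Q=\delta D_i(\ell(Q)-1)$. Fact 1 gives $\sum_Q\Delta_Q\le\delta D_i\ell_i$.

Suppose that $Q$ is not a transit block. As $P_Q$ is a union of $\ell(P_Q)$ vertical paths,
$$c(A_Q)\le\rho\big(c(O_Q)+D_i\,\ell(P_Q)\big)+\Delta_Q.$$
If $\ell(P_Q)\ge2$, then $\ell(P_Q)\le2(\ell(P_Q)-1)$. If $\ell(P_Q)=1$, then $\ell(P_Q)<\delta(\ell(Q)-1)$, because $Q$ is not a transit block. Applying Fact 1 to $S'$ and to $T_i$, we find that $\ell(P_Q)$ sums to at most $2\ell_{i+1}+\delta\ell_i$ over these blocks.

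Suppose now that $Q$ is a transit block, and let $y_Q$ be its contribution to $z_i+\tau_{i+1}$. There are three cases.

- If $X$ covers $x_Q$, then $y_Q=c(B_Q)\le c(O_Q)+\Delta_Q$.
- If $X$ covers no edge of $P_Q$, then $O_Q$ covers $Q$, and $y_Q=c(A_Q)\le c(O_Q)+\Delta_Q$.
- Otherwise $X$ splits $Q$, and $y_Q=c(A_Q)\le c(B_Q)+D_i\le c(O_Q)+\Delta_Q+D_i$.

The contribution of $Q$ to $z_i+\rho\tau_{i+1}$ is at most $\rho y_Q$. Summing over all blocks and using Lemma 10, we obtain
$$z_i+\rho\tau_{i+1}\le\rho\Big(\tau_i+c(F^*[i])+2c(W[i])+D_i\big(3\ell_{i+1}+2\delta\ell_i+2|F^*[>i]|\big)\Big).$$
When we sum over $i$, the tolls cancel. By (2) and the choice of the shift,
$$\sum_iz_i\le\rho\,(1+2\varepsilon+48\varepsilon+32\varepsilon+4\varepsilon^2)\,\mathsf{opt}. \qquad □$$

**The backward pass.** Let $J_{p+1}=\emptyset$. For $i=p,\dots,1$, we turn the cover $J_{i+1}$ of $I_{i+1}$ into a cover $J_i$ of $I_i$. Let $X$ be the set of links of $J_{i+1}$ that are not tolls. Then $J_i$ consists of:

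- the set $X$;
- $B_Q$ for every transit block $Q$ such that $X$ covers all of $P_Q$;
- $A_Q$ for every other block $Q$.

Here a restricted link is replaced by the band $i$ link it came from. All blocks are covered. The edges of $T_i$ outside the blocks appear in $I_{i+1}$ without tolls, so $X$ covers them. The output is $F=J_1$.

Links other than tolls are never discarded, so in step $i$ we have $X=F[>i]$. Whenever $A_Q$ is used for a transit block, either the toll of $x_Q$ belongs to $J_{i+1}$ and pays for $c(A_Q)-c(B_Q)$, or $X$ splits $Q$. Thus
$$c(J_i)\le c(J_{i+1})+z_i+D_i\big(2|F[>i]|+\ell_{i+1}\big).$$
Summing over $i$ and using (2) and Lemma 11, we get
$$(1-4\varepsilon^2)\,c(F)\le\rho(1+86\varepsilon)\,\mathsf{opt}+16\varepsilon\,\mathsf{opt}.$$
Hence $c(F)\le(\rho+O(\varepsilon))\mathsf{opt}$.

**Running time.** For an $i$-cheap edge $x$, take the link with the highest $\mathsf{lca}$ among the links of bands at most $i$ that cover $x$. Then $r_i(x)$ is one more than the value on the edge above this $\mathsf{lca}$, where an absent or non-cheap edge has value 0. So one bottom-up and one top-down traversal give the $i$-pieces in time $O(m+n)$. A band $i$ link is divided among its at most three pieces in constant time, by jumping from its ends to the top nodes of pieces. Constructing $T_{i+1}$ and $J_i$ also takes time $O(m+n)$.

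The blocks of phase $i$ have total size $O(n+|E[i]|)$, and at most $3|E[i]|$ of their links cover more than one edge. The applications of Lemma 7 therefore take time $O(n+|E[i]|\log n)$ and call $\mathcal A$ on instances of total size $O(n+|E[i]|)$. There are $O(\log n)$ phases in each of the $qL=O(1)$ runs. This gives the bounds in Lemma 5. □

### 2.4 Proof of Lemma 6

Let $\beta$ be the least number such that the links of cost at most $\beta$ cover $T$. It is found by sorting and binary search, and $0<\beta\le\mathsf{opt}\le n\beta$. Delete the links of cost above $n\beta$, and raise all costs to at least $\varepsilon\beta/n$. A minimal cover has fewer than $n$ links, so the optimum grows by a factor of at most $1+\varepsilon$. Choose the unit of cost so that all costs lie in $[1,n^2/\varepsilon]$.

We build one instance for each $r\in\{0,\dots,q-1\}$. For every $t\equiv r\pmod q$, raise all costs in $[\Gamma^t,\Gamma^{t+1})$ to $\Gamma^{t+1}$. For some $r$, the affected links carry at most a $1/q$ fraction of the cost of an optimal cover. For that $r$ the optimum grows by a factor of at most $1+\Gamma/q=1+\varepsilon$. With $\theta_i=\Gamma^{r+1+(i-2)q}$, all costs now lie in $p=O(\log n)$ bands.

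Next compute a minimum-cost set of halves that covers $T$. Its cost is at most twice the current optimum. This is a minimum-cost arborescence problem, in which tree edges point upwards at cost zero and halves point downwards (see [5, 14]). It can be solved in time $O(m+n\log n)$ [10]. By Fact 2, the nonempty parts of these halves partition $T$ into vertical paths. The *weight* of a part is the cost of its link.

For an edge $x$, let $H(x)$ be the largest total weight of the parts that share an edge with a single vertical path whose top edge is $x$. These values are computed bottom-up in linear time. For $i\le p$ define
$$S_i=\{x: H(x)>\varepsilon\theta_i\},$$
and let $S_{p+1}=\emptyset$. Since $H$ does not decrease upwards, these are nested subtrees, each empty or containing $s$. Also $S_1=T$, because all weights are at least $\theta_1$.

Replace each band $i$ link $e$ by its shadow with path $T_e\cap S_i$, or delete it if this path is empty. This takes time $O(m+n)$ per band and gives Definition 3(i). Every part is still covered by its own link, since $H$ is at least the weight of the part on all its edges. The portion removed from a half of $e$ is a vertical path whose top edge has $H\le\varepsilon\theta_i\le\varepsilon c(e)$. It can therefore be covered at cost at most $\varepsilon c(e)$. So this step does not lower the optimum, and raises it by a factor of at most $1+2\varepsilon$.

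It remains to verify Definition 3(ii). Form a forest on the parts, where the parent of $P$ is the part containing the edge just above $P$. Let $H(P)$ be the value of $H$ on the top edge of $P$. This is the largest weight of a descending sequence of parts that starts at $P$. Partition the forest into *chains* by joining each part that has children to a child with the largest $H$. The chain containing $P$ then has weight at least $H(P)$.

Let $x$ be an edge of $S_i$ whose lower end is a leaf of $S_i$. As $H(x)>\varepsilon\theta_i$, one of the following holds:

- The part containing $x$ has weight above $\varepsilon\theta_i/2$.
- Some part $P$ lying entirely below $x$ has $H(P)>\varepsilon\theta_i/2$.

No two such edges $x$ lie on a vertical path. Hence those of the first kind give distinct parts. Those of the second kind give parts none of which descends from another in the forest, and so they give distinct chains. Thus $\ell_i$ is at most the number of parts and chains of weight above $\varepsilon\theta_i/2$.

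A part or chain of weight $w$ is counted only when $\varepsilon\theta_i<2w$, and these values of $\varepsilon\theta_i$ sum to less than $4w$. The parts weigh at most $2\,\mathsf{opt}$ in total, and so do the chains, where $\mathsf{opt}$ refers to the final instance. Therefore $\varepsilon\sum_i\theta_i\ell_i\le16\,\mathsf{opt}$. □

### 2.5 Proof of Lemma 7

We first show how to cover all prefixes of a vertical path optimally. Number its edges from the bottom, and let $f(x)$ be the least cost of covering the first $x$ edges, with $f(0)=0$. Then $f(x)$ is the minimum of $c(e)+f(y_e-1)$ over the links $e$ that cover edge $x$, where $y_e$ is the first edge of the path that $e$ covers. Sweep upwards, keeping in a heap the links that cover several edges and treating the others directly. This takes time $O(M+M'\log n)$, and settles the case $\ell(Q)=1$.

Let $\ell=\ell(Q)\ge2$, and put
$$K=4/\delta,\qquad \eta=D/(8K),\qquad k=2K(8K+1).$$
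The edges with at least $K$ leaves below them form a subtree that is empty or contains the root, and that has at most $\ell/K$ leaves. Cover it greedily at cost at most $D\ell/K$, and contract it. Every branch now has fewer than $K$ leaves.

Call a non-root node an *anchor* if it is a leaf or has at least two children. There are at most $2\ell$ anchors, and at most $2K$ in each branch. For a node $u$ with ancestor $v$, let $d(u,v)\le D$ now be the least cost of covering the $uv$-path by arbitrary links. For every anchor $u$ and every $t\in\{1,\dots,8K\}$, let $u_t$ be the highest ancestor of $u$ with $d(u,u_t)\le t\eta$. *Mark* the root, the anchors, and all the nodes $u_t$.

An unmarked node has exactly one child. Suppress all unmarked nodes, so that each path between consecutive marked nodes becomes one edge. On this tree define an instance $Q'$ with the following links, omitting loops.

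- For every anchor $u$ and every $t$, there is a link $uu_t$ of cost $t$.
- For every link $e=uv$ that is not an up-link, there is a link of cost $\max\{1,\lceil c(e)/\eta\rceil\}$ between the lowest marked ancestor of $u$ and that of $v$. Its path lies within the path of $e$, because $\mathsf{lca}(e)$ is marked.

The instance $Q'$ is $k$-small, has size $O(M)$, and has $O(\ell)$ nodes. It is built by running the sweep $O(1)$ times in each branch, on the links that meet the branch. A cover of $Q'$ of cost $z$ yields, within the same time bound, a cover of the contracted tree of cost at most $\eta z$. We claim that
$$\eta\cdot\mathsf{opt}(Q')\le\mathsf{opt}(Q)+4\ell\eta. \tag{3}$$

For the proof, add to the contracted instance all shadows, and also a link of cost $d(u,v)$ for every vertical $uv$-path. Its optimum does not change, and is at most $\mathsf{opt}(Q)$. Choose an optimal cover $O$ with the fewest links and, subject to this, with the least total path length. Then the end edges of each link of $O$ are covered by no other link of $O$.

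Let $v$ be a *lower end* of $e\in O$, that is, an end other than $\mathsf{lca}(e)$. Suppose that $v$ is not an anchor. The only edge just below $v$ is covered by some $e'\in O\setminus\{e\}$, which cannot cover the edge above $v$. So $e'$ is an up-link with top end $v$. If $e$ were an up-link too, we could merge $e$ and $e'$ into one link at no extra cost, contrary to the choice of $O$.

Consequently, the lower end of every up-link of $O$ is an anchor, and each end of any other link of $O$ is an anchor or the top of an up-link of $O$. No two links of $O$ share a lower end. Hence $O$ has at most $2\ell$ up-links, and at most $4\ell$ links in all.

Replace each up-link $uv\in O$ with lower end $u$ by $uu_t$, where $t=\max\{1,\lceil d(u,v)/\eta\rceil\}$. The new path contains the old one. Every other link of $O$ is a shadow of a link that is not an up-link, and we replace it by the corresponding link of $Q'$. This can lose only a stretch from an unmarked end $v$ to the first marked node above $v$. Such a $v$ is the top of an up-link of $O$. The replacement of that up-link ends at a marked ancestor of $v$, and so it covers the stretch. We have obtained a cover of $Q'$ of cost at most $c(O)/\eta+|O|$, which proves (3).

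Now apply $\mathcal A$ to $Q'$ and add the greedy cover of the contracted edges. By (3), and since $\rho\le2$ and $\ell\ge2$, the total cost is at most
$$\rho\cdot\mathsf{opt}(Q)+8\ell\eta+D\ell/K=\rho\cdot\mathsf{opt}(Q)+\delta D\ell/2\le\rho\cdot\mathsf{opt}(Q)+\delta D(\ell-1).$$
If $\ell\le1+1/\delta$, then $Q'$ has constant size once parallel links are removed, and we solve it exactly instead of calling $\mathcal A$. □

With Lemmas 6 and 7 established, the Reduction Lemma and the Theorem are proved.
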